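# A SHORT CONVERGENCE PROOF FOR THREE GRADIENT-BASED ITERATIVE ALGORITHMS FOR SYLVESTER TENSOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives short proofs of the convergence theorems of Li, Huang, Cui and Zheng (J. Appl. Anal. Comput. 16 (2026) 579–635) for the gradient-based iterative (GI), diagonal GI (DGI) and new modified GI (NMGI) algorithms. A single formula yields the exact convergence interval and the optimal parameter of the GI algorithm for a uniquely solvable equation. The same formula yields a sufficient convergence condition and the quasi-optimal parameter of the DGI algorithm, provided that the eigenvalues of the preconditioned matrix have positive real parts. Convergence of the NMGI algorithm under those authors' norm condition follows from one induction. The proofs also cover coupled equations. For the NMGI algorithm with two unknowns, a misprint in the published condition has to be corrected, and an example shows that the correction is necessary.

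**Keywords** Sylvester tensor equation, GI algorithm, DGI algorithm, NMGI algorithm, optimal parameter, Richardson iteration.

**MSC(2010)** 65F10, 15A69.

## 1. Introduction

We are concerned with the Sylvester tensor equation

$$\mathcal Y\times_1V_1+\mathcal Y\times_2V_2+\mathcal Y\times_3V_3=\mathcal W,\tag{1.1}$$

with data $V_n\in\mathbb R^{L_n\times L_n}$, $\mathcal W\in\mathbb R^{L_1\times L_2\times L_3}$ and unknown $\mathcal Y$. It is the third-order analogue of the matrix equation $V_1Y+YV_2^T=W$, and it appears when separable differential operators are discretized on a three-dimensional grid.

Gradient-based algorithms were first studied for matrix equations. Ding and Chen [2] introduced the GI algorithm in that setting. Zhou, Lam and Duan [13] found its exact convergence condition and its best parameter, and Kittisopaporn et al. [6] gave an analysis by the contraction principle. Chen and Lu [1] carried the algorithm over to (1.1), and Zhang and Wang [12] added relaxation. Recently, Li, Huang, Cui and Zheng [9] proposed the DGI and NMGI algorithms. Drawing in part on [5], they proved four theorems on the GI, DGI and NMGI algorithms for (1.1), and eight counterparts for coupled equations.

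The proofs for (1.1) in [9] are long. For the GI and DGI algorithms they matricize each partial step and recombine nine Kronecker products. The DGI interval is then found by differentiation and three cases, and the quasi-optimal parameter by further nested cases. Our purpose is to reach the same conclusions without these computations, by means of three observations.

- A mode product is a block diagonal operator. So the partial steps can be added and estimated as they stand, with no matricization.
- The GI and DGI results can all be read from formula (3.3) below. To the right of its break point the formula is visibly increasing, and to the left it is a parabola. This gives one expression for the best parameter, wherever the spectrum lies in the open right half-plane. The GI theorem is the case of a real spectrum.
- The constants in the NMGI theorems obey the recursion of the algorithm itself, with each step replaced by a bound for its norm.

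Several ingredients are known. Adding the partial steps first is already done for coupled equations in [9, Sections 4–5], and the norm bounds for the NMGI steps also come from [9]. For a positive real spectrum, our argument reduces to the textbook analysis of Richardson's iteration [11, Example 4.1], which we do not claim to shorten. For complex spectra, the choice of Richardson's parameter was studied by Hadjidimos [3] and by Opfer and Schober [10]. The work closest to Theorem 3.1 is that of Lakić and Szidarovszky [8], who select a quasi-optimal relaxation constant from a rectangle containing the eigenvalues. We therefore claim no new parameter values. The contribution is the short common proof, together with the correction of [9, Theorem 5.4].

Section 2 fixes the notation. Section 3 proves the main results for (1.1), and Section 4 transfers them to coupled equations. Section 5 contains the example that forces the correction, and Section 6 concludes.

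## 2. Preliminaries

We identify a tensor with the vector of its entries, the first index running fastest. The Frobenius norm $\|\cdot\|$ is then the Euclidean norm. The spectral norm and the spectral radius are written $\|\cdot\|_2$ and $\rho(\cdot)$.

**Definition 2.1** ([7]). A mode-$n$ fibre of $\mathcal Y$ is a vector obtained by fixing all indices except the $n$-th. For $C\in\mathbb R^{L_n\times L_n}$, the tensor $\mathcal Y\times_nC$ is obtained by multiplying every mode-$n$ fibre by $C$. We write $C^{[n]}$ for the matrix of the map $\mathcal Y\mapsto\mathcal Y\times_nC$.

In Kronecker notation, $C^{[1]}=I\otimes I\otimes C$, $C^{[2]}=I\otimes C\otimes I$ and $C^{[3]}=C\otimes I\otimes I$. We need this only to recognize the matrices named in [9].

**Definition 2.2.** An iteration $x^{l+1}=Gx^l+g$ is *convergent* if it tends to the same limit from every $x^0$. Its *convergence factor* is $\rho(G)$.

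**Lemma 2.1.** *The map $C\mapsto C^{[n]}$ is linear and preserves the identity, products, transposes and the spectral norm.*

**Proof.** If the entries are listed fibre by fibre, $C^{[n]}$ becomes $\operatorname{diag}(C,\dots,C)$. □

**Lemma 2.2.** *The iteration $x^{l+1}=Gx^l+g$ is convergent if and only if $G^l\to0$, that is, if and only if $\rho(G)<1$. Its limit is then its only fixed point.*

**Proof.** Two sequences of iterates differ by $G^l$ times their initial difference. It is standard that $G^l\to0$ exactly when $\rho(G)<1$ [4, Theorem 5.6.12]. In that case $I-G$ is invertible, so there is exactly one fixed point. □

## 3. The GI, DGI and NMGI algorithms and their convergence properties

Write (1.1) as $Ax=w$, where $A=V_1^{[1]}+V_2^{[2]}+V_3^{[3]}$. Let $D_j$ be the diagonal part of $V_j$. Put $m=3$ and

$$B_j=\begin{cases}(V_j^T)^{[j]}&\text{for the GI algorithm},\\ (D_j^T)^{[j]}&\text{for the DGI and NMGI algorithms},\end{cases}\qquad B=B_1+\dots+B_m .$$

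We state the algorithms without their stopping tests. A solution of $Ax=w$ is a fixed point of each of them, so it is the limit whenever the algorithm is convergent.

**Algorithm 3.1.** The GI algorithm [1] and the DGI algorithm [9]:

**Step 1.** Choose $\gamma>0$ and $x^0$, and let $l=0$.

**Step 2.** Compute $y_j=x^l+\gamma B_j(w-Ax^l)$ for $j=1,\dots,m$.

**Step 3.** Put $x^{l+1}=(y_1+\dots+y_m)/m$, increase $l$ by one and repeat from Step 2.

Adding the $y_j$ gives

$$x^{l+1}=(I-tBA)x^l+tBw,\qquad t=\gamma/m.\tag{3.1}$$

For the GI algorithm $B=A^T$ by Lemma 2.1, so $BA$ is the matrix $M^TM$ of [9]. For the DGI algorithm $BA$ is the matrix $G_1^TG_2$ of [9].

Let $a$ and $b$ be the least and greatest real parts of the eigenvalues of $BA$, and let $c$ be the greatest modulus of their imaginary parts. For $t>0$ define

$$r(t)=\max\{|1-tz|:\ a\le\operatorname{Re}z\le b,\ |\operatorname{Im}z|\le c\}.$$

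This is the bound minimized in [9]. Its minimizer and its minimum are called there the *quasi-optimal* parameter and convergence factor.

**Theorem 3.1.** *Suppose that $a>0$, and put $\beta=\max\{b,\ a+2c^2/a\}$. Then $\rho(I-tBA)\le r(t)$, with equality if $c=0$. Moreover:*

*(1) $r(\gamma/m)<1$ if and only if*

$$\gamma<2m\min\Big\{\frac{a}{a^2+c^2},\ \frac{b}{b^2+c^2}\Big\}.$$

*(2) $r(\gamma/m)$ is strictly decreasing for $\gamma\le\gamma_*$ and strictly increasing for $\gamma\ge\gamma_*$, where*

$$\gamma_*=\frac{2m}{\beta+a},\qquad r(\gamma_*/m)=\frac{\sqrt{(\beta-a)^2+4c^2}}{\beta+a}.\tag{3.2}$$

**Proof.** The eigenvalues of $I-tBA$ are the numbers $1-t\lambda$, with $\lambda$ an eigenvalue of $BA$. Hence $\rho(I-tBA)\le r(t)$. Since $|1-tz|^2=(1-t\operatorname{Re}z)^2+t^2(\operatorname{Im}z)^2$, the maximum $r(t)$ is attained at $a+\mathrm ic$ or $b+\mathrm ic$, and

$$r(t)^2=\big(\max\{1-ta,\ tb-1\}\big)^2+t^2c^2.\tag{3.3}$$

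If $c=0$, these two points are eigenvalues, so equality holds.

The inequality $|1-tz|<1$ means $t|z|^2<2\operatorname{Re}z$. Applied at the two points, this is (1).

For $t\ge2/(a+b)$, the maximum in (3.3) is $tb-1\ge0$, so $r$ is strictly increasing. For $t\le2/(a+b)$, we have $r(t)^2=(1-ta)^2+t^2c^2$, a parabola with vertex at $a/(a^2+c^2)$. Thus $r$ decreases up to the smaller of these two values of $t$, which is $2/(\beta+a)$, and increases afterwards. At that point $1-ta=(\beta-a)/(\beta+a)$, which gives (2). □

With $m=3$, the following special cases are Theorems 3.1–3.3 of [9].

**Corollary 3.1.** *Suppose that $Ax=w$ has a unique solution.*

*(1) Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A^TA$. The GI algorithm is convergent if and only if $0<\gamma<2m/\lambda_{\max}$. Its optimal parameter and convergence factor are*

$$\gamma_{\rm opt}=\frac{2m}{\lambda_{\max}+\lambda_{\min}},\qquad \rho_{\rm opt}=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}.$$

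*(2) If $a>0$, the DGI algorithm is convergent for*

$$0<\gamma<\begin{cases}2ma/(a^2+c^2),&c^2\ge ab,\\ 2mb/(b^2+c^2),&c^2\le ab.\end{cases}$$

*(3) If $a>0$, the quasi-optimal parameter and convergence factor of the DGI algorithm are*

$$\Big(\frac{ma}{a^2+c^2},\ \frac{c}{\sqrt{a^2+c^2}}\Big)\quad\text{if }c^2\ge\frac{a(b-a)}2,\ \text{in particular if }c^2\ge ab,$$

*and otherwise*

$$\Big(\frac{2m}{a+b},\ \frac{\sqrt{(b-a)^2+4c^2}}{a+b}\Big).$$

*If $\gamma$ is restricted to $\gamma\le2m/(a+b)$, the answer is unchanged. If it is restricted to $\gamma\ge2m/(a+b)$, the answer is always the second pair.*

**Proof.** We use Theorem 3.1 and Lemma 2.2. In (1), uniqueness makes $A^TA$ positive definite, so $a=\lambda_{\min}>0$, $c=0$ and $\beta=b=\lambda_{\max}$. In (2), the identity $b(a^2+c^2)-a(b^2+c^2)=(b-a)(c^2-ab)$ tells which of the two fractions is smaller. In (3), insert the two possible values of $\beta$ into (3.2). The last two assertions follow from $\gamma_*\le2m/(a+b)$, the monotonicity of $r$, and (3.3). □

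We turn to the algorithm that uses each partial result as soon as it is available.

**Algorithm 3.2.** The NMGI algorithm [9]:

**Step 1.** Choose $\gamma>0$ and $x^0$, and let $l=0$.

**Step 2.** Put $z_0=x^l$, and for $j=1,\dots,m$ compute

$$y_j=z_{j-1}+\gamma B_j(w-Az_{j-1}),\qquad z_j=\frac1m\Big((m-j)z_0+\sum_{s=1}^jy_s\Big).$$

**Step 3.** Put $x^{l+1}=z_m$, increase $l$ by one and repeat from Step 2.

**Theorem 3.2.** *Let*

$$N_j(\gamma)=\|I-\gamma D_j^TV_j\|_2+\gamma\|D_j\|_2\sum_{s\ne j}\|V_s\|_2 .$$

*Put $F_0=1$, $F_1=N_1(\gamma/m)$ and, for $2\le j\le m$,*

$$F_j=\frac1m\Big((m-j)F_0+\sum_{s=1}^jN_s(\gamma)F_{s-1}\Big).\tag{3.4}$$

*If $F_m<1$, then (1.1) has a unique solution and the NMGI algorithm converges to it.*

**Proof.** Step 2 is an affine map $x\mapsto Gx+g$. To estimate $G$, we set $w=0$. By Lemma 2.1,

$$I-\gamma B_jA=(I-\gamma D_j^TV_j)^{[j]}-\gamma\sum_{s\ne j}(D_j^T)^{[j]}V_s^{[s]}$$

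has norm at most $N_j(\gamma)$, so $\|y_j\|\le N_j(\gamma)\|z_{j-1}\|$. The same bound gives $\|z_1\|\le F_1\|z_0\|$, because $z_1=(I-\frac\gamma mB_1A)z_0$. By induction on $j$,

$$\|z_j\|\le\frac1m\Big((m-j)\|z_0\|+\sum_{s=1}^jN_s(\gamma)\|z_{s-1}\|\Big)\le F_j\|z_0\|.\tag{3.5}$$

Hence $\|G^lx\|\le F_m^l\|x\|\to0$, and Lemma 2.2 applies. Finally, $Ax=0$ implies $Gx=x$ and so $x=0$. Thus the square matrix $A$ is invertible. □

In the notation of [9], we have $(q_1,q_2,q_3,q_4)=(N_1(\gamma),F_1,N_2(\gamma),N_3(\gamma))$, and (3.4) gives

$$F_3=\tfrac13(q_1+q_2q_3)+\tfrac19q_4(1+q_1+q_2q_3).$$

So $F_3<1$ is exactly the hypothesis of [9, Theorem 3.4].

## 4. The GI, DGI and NMGI algorithms for coupled Sylvester tensor equations

Consider $\mu$ equations in $\nu$ unknown tensors,

$$\sum_{k=1}^{\nu}\sum_{n=1}^3\mathcal X_k\times_nC_{ikn}=\mathcal W_i,\qquad i=1,\dots,\mu.\tag{4.1}$$

Section 4 of [9] treats $(\mu,\nu)=(2,1)$, with $C_{11n}=V_n$ and $C_{21n}=T_n$. Section 5 of [9] treats $(\mu,\nu)=(2,2)$, where also $C_{12n}=P_n$ and $C_{22n}=Q_n$.

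System (4.1) reads $Ax=w$, where $x=(\mathcal X_1,\dots,\mathcal X_\nu)$ and the $(i,k)$ block of $A$ is $\sum_nC_{ikn}^{[n]}$. Let $E_{ikn}$ be $C_{ikn}$ for the GI algorithm, and its diagonal part for the other two. Put $m=3\mu$. For $j=3(i-1)+n$, define

$$B_j(\mathcal R_1,\dots,\mathcal R_\mu)=\big(\mathcal R_i\times_nE_{i1n}^T,\ \dots,\ \mathcal R_i\times_nE_{i\nu n}^T\big),$$

and let $B=\sum_jB_j$. With these data, Algorithms 3.1 and 3.2 become Algorithms 4.1–4.3 and 5.1–5.3 of [9].

**Theorem 4.1.** *Theorem 3.1 and Corollary 3.1 hold for (4.1), under the same hypotheses, with $m=3\mu$.*

**Proof.** Their proofs use only (3.1) and, for the GI algorithm, $B=A^T$. Formula (3.1) is unchanged. The $(k,i)$ block of $B$ is $\sum_n(E_{ikn}^T)^{[n]}$, so $B=A^T$ when $E_{ikn}=C_{ikn}$. □

In the notation of [9], $BA$ is $K^TK$ or $K_1^TK$ for one unknown, and $U^TU$ or $U_1^TU$ for two. Taking $m=6$, we obtain Theorems 4.1–4.3 and 5.1–5.3 of [9].

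**Theorem 4.2.** *For $j=3(i-1)+n$, let $N_j(\gamma)$ be the $\nu\times\nu$ matrix with entries*

$$N_j(\gamma)_{kh}=\|\delta_{kh}I-\gamma E_{ikn}^TC_{ihn}\|_2+\gamma\|E_{ikn}\|_2\sum_{s\ne n}\|C_{ihs}\|_2 .$$

*Put $F_0=I_\nu$ and define $F_1,\dots,F_m$ by (3.4). If $\rho(F_m)<1$, then the NMGI algorithm is convergent. If (4.1) has a solution, that solution is the limit.*

**Proof.** Let $G$ be the iteration matrix and set $w=0$. Write $|x|=(\|\mathcal X_1\|,\dots,\|\mathcal X_\nu\|)^T$. The $(k,h)$ block of $I-\gamma B_jA$ is

$$(\delta_{kh}I-\gamma E_{ikn}^TC_{ihn})^{[n]}-\gamma\sum_{s\ne n}(E_{ikn}^T)^{[n]}C_{ihs}^{[s]},$$

whose norm is at most $N_j(\gamma)_{kh}$. Hence $|y_j|\le N_j(\gamma)|z_{j-1}|$ entrywise. Nonnegative matrices preserve entrywise inequalities, so the induction (3.5) holds for all $j\ge1$ with $|\cdot|$ in place of $\|\cdot\|$. Therefore $|G^lx|\le F_m^l|x|\to0$, and Lemma 2.2 applies. □

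For $(\mu,\nu)=(2,1)$, the numbers $N_j$ and $F_{j-1}$ are the $w_j$ and $u_j$ of [9, Theorem 4.4]. For $(\mu,\nu)=(2,2)$, the matrices $N_j$ and $F_j$ are the $d_j$ and $f_j$ of [9, Theorem 5.4], apart from a misprint there. The last terms inside the brackets defining $\bar p_{11}$ and $p_{12}$ each carry an extra factor $\gamma$, and the correct constants are

$$\begin{aligned}\bar p_{11}&=\gamma\big(\|D_{33}^TQ_3\|_2+\|Q_1\|_2\|D_{33}\|_2+\|Q_2\|_2\|D_{33}\|_2\big),\\ p_{12}&=\gamma\big(\|D_{3333}^TT_3\|_2+\|T_1\|_2\|D_{3333}\|_2+\|T_2\|_2\|D_{3333}\|_2\big).\end{aligned}$$

Here $D_{33}$ and $D_{3333}$ are the diagonal parts of $T_3$ and $Q_3$. With this correction, both theorems are cases of Theorem 4.2.

## 5. An example for coupled Sylvester tensor equations with two unknowns

The following example shows that [9, Theorem 5.4] fails if the extra factors $\gamma$ are kept. It is not needed for the proofs above.

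**Example 5.1.** Let $(L_1,L_2,L_3)=(1,2,1)$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Take

$$V_2=2J,\qquad Q_2=4J,\qquad P_3=T_3=2,\qquad\gamma=\tfrac14,$$

and let all other coefficients and both right-hand sides vanish. The system is $2Jy+2z=0$, $2y+4Jz=0$, and its only solution is zero.

Let $v=(1,-1)^T$. On the pairs $(y,z)=(\xi v,\eta v)$, the six maps $I-\gamma B_jA$ act in the coordinates $(\xi,\eta)$ by

$$I,\quad I,\quad\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad I,\quad I,\quad\begin{pmatrix}0&\kappa\\0&1\end{pmatrix},$$

with $\kappa=2$. The printed matrices $d_1,\dots,d_6$ are the same six matrices with $\kappa=\frac12$. Starting from $F_0=I$ and using these matrices as $N_1,\dots,N_6$, the recursion (3.4) gives

$$F_6=\frac16\begin{pmatrix}5+\kappa\theta&\kappa(1-\theta)\\7\theta&6-7\theta\end{pmatrix},\qquad\theta=\frac{49}{216}.$$

This matrix is positive, with row sums $(5+\kappa)/6$ and $1$. Multiplying by a positive left Perron vector shows that its spectral radius lies strictly between these sums when $\kappa\ne1$.

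For $\kappa=\frac12$ we get $\rho(F_6)<1$, so the printed hypothesis holds. For $\kappa=2$, the matrix $F_6$ is the NMGI iteration matrix on the invariant plane above, and $\rho(F_6)>1$. Hence the algorithm is not convergent.

## 6. Conclusions

The nine GI and DGI theorems of [9] follow, under their original hypotheses, from formula (3.3). The three NMGI theorems follow from the induction (3.5), the last of them after a necessary correction of two constants. No matricization, expansion of Kronecker products or differentiation is required.

When $c>0$, the parameter $\gamma_*$ minimizes the bound $r$ and need not minimize the spectral radius. The NMGI conditions are only sufficient. The exact convergence interval and the optimal parameter of the NMGI algorithm, asked for in [9], are not determined here.
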